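\documentclass[12pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Gb}{\overline G}
\newcommand{\Wt}{\widetilde W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}

\begin{document}

\noindent{\Large\bf Relative error regression for censored data: an elementary proof of the uniform rate and of asymptotic normality}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent{\bf ABSTRACT. Let $T$ be a positive response with covariate $X$, censored on the right by an independent variable $C$. Bouhadjera, Ould Sa\"\i d and Remita (2019) gave a uniform almost sure rate and a central limit theorem for a kernel estimator of the relative error regression of $T$ on $X$. We give short proofs of both theorems that use no empirical process theory and no limit theorem for the Kaplan--Meier estimator. Censoring is handled by one identity for an exponential random variable. The argument covers the upper endpoint of the response, where the original proof has a gap, and gives the rate $\mathbf{(\log n/nh_n)^{1/2}+h_n^2}$.}

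\medskip
\noindent{\it Keywords}: Asymptotic normality. Censored data. Kaplan--Meier weights. Kernel estimate. Relative error. Uniform almost sure convergence.

\section{Introduction}

Let $(X,T)$ be a random pair with $T>0$. The predictor that minimizes the mean squared relative error $\E[(T-r(X))^2/T^2\mid X]$ is
\begin{equation}\label{r}
r(x)=\frac{\E[T^{-1}\mid X=x]}{\E[T^{-2}\mid X=x]}
\end{equation}
(Park and Stefanski, 1998). Under right censoring one sees only $X$, $Y=T\wedge C$ and $\delta=\mathbf 1_{\{T\le C\}}$. Suppose that $C$ is independent of $(X,T)$ and has a continuous survival function $\Gb$, positive on the support of $T$. The weight $\Wt=\delta/\Gb(Y)$ vanishes unless $Y=T$, and
\begin{equation}\label{ipw}
\E[\Wt\mid X,T]=1,\qquad \E[\Wt^2\mid X,T]=1/\Gb(T).
\end{equation}
Both moments in \eqref{r} can therefore be estimated by weighted kernel sums, with $\Gb$ replaced by its Kaplan--Meier estimator $\Gb_n$. Guessoum and Ould Sa\"\i d (2008) studied this construction for ordinary regression. Bouhadjera, Ould Sa\"\i d and Remita (2019), cited below as BOR, applied it to \eqref{r}.

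The proof of the uniform rate in BOR rests on Vapnik--Chervonenkis classes, Talagrand's inequality and a law of the iterated logarithm (LIL) for $\sup|\Gb_n-\Gb|$. The first two can be replaced by the classical combination of a grid and an exponential inequality, as in Bouhadjera and Ould Sa\"\i d (2019, 2020), and we do the same. Those papers keep the LIL. However, the LIL of F\"oldes and Rejt\H o (1981) applies here only away from the upper endpoint of $T$. On the whole support it can fail; see Chen and Lo (1997) and Section \ref{disc}. In their exact limit laws for weighted kernel estimators, Maillot and Viallon (2007) deal with the endpoint either by truncating the response or by adding conditions on the tails and the bandwidth.

Our observation is that no uniform rate for $\Gb_n$ is needed. A Chernoff bound shows that the weight of the $k$th largest observation is in error by $O(\sqrt{\log n/k})$ when $k\ge4\log n$, and the remaining weights add up to $O(\log n)$. A kernel window holds about $nh_n$ observations. Even if these are the largest of the sample, their errors add up to $O(\sqrt{nh_n\log n})$, which is the usual bound on the fluctuations of a kernel sum. The only results we quote, beyond basic probability, are Bernstein's inequality and Lindeberg's theorem.

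The ingredients have antecedents. Lemma \ref{identity} is a one-step form of the exponential martingale attached to the Nelson--Aalen estimator (Aalen, 1978); its case $p=1$ corresponds to the martingale $\Gb_n/\Gb$ of Gill (1980). We prove it by the lack of memory argument of R\'enyi (1953). Finer rates for $\Gb_n$ up to a large order statistic are due to Cs\"org\H o (1996) and Gin\'e and Guillou (1999). The sum \eqref{tele} expresses the redistribution of mass to the right of Efron (1967). Lopez and Patilea (2009) also compare estimated and true weights term by term, and Lemma \ref{square} is close in spirit to the martingale treatment of Kaplan--Meier integrals by Akritas (2000). Our contribution is the short, complete argument obtained by summing the errors over the window.

Section \ref{def} recalls the estimator, Section \ref{res} states the hypotheses and the theorems, and Section \ref{proofs} contains the proofs.

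\section{Definition of the estimator}\label{def}

Let $(X_i,T_i,C_i)_{i\ge1}$ be independent copies of $(X,T,C)$, with $X$ real. Let $Y_{(1)}<\dots<Y_{(n)}$ be the ordered values of $Y_1,\dots,Y_n$; ties have probability zero under the hypotheses below. A subscript $(j)$ refers to the individual of rank $j$. Put
\[
k_j=n-j+1,\qquad a_j=\frac{1-\delta_{(j)}}{k_j},\qquad \pi_j=\prod_{m\le j}(1-a_m),\qquad \pi_0=1 .
\]
The estimator $\Gb_n$ of Kaplan and Meier (1958) equals $\pi_j$ on $[Y_{(j)},Y_{(j+1)})$. The estimated and true weights are
\begin{equation}\label{weights}
W_{(j)}=\frac{\delta_{(j)}}{\pi_{j-1}},\qquad \Wt_i=\frac{\delta_i}{\Gb(Y_i)} .
\end{equation}
Given a kernel $K$ and a bandwidth $h=h_n$, write $K_i(x)=K((x-X_i)/h)$. With the convention $0/0=0$, the estimator is
\begin{equation}\label{est}
r_n(x)=\frac{\bar r_{1,n}(x)}{\bar r_{2,n}(x)},\qquad
\bar r_{\ell,n}(x)=\frac1{nh}\sum_{i=1}^nW_iY_i^{-\ell}K_i(x),\quad \ell=1,2 .
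\end{equation}
Let $\tilde r_{\ell,n}$ be the same sum with $\Wt_i$ in place of $W_i$. The estimated weights enter the proofs of the two theorems only through
\[
D_n(x)=\sum_{i=1}^nK_i(x)\,|W_i-\Wt_i| .
\]

For $j<n$, the weight $W_{(j)}$ equals the weight $\delta_{(j)}/\Gb_n(Y_{(j)})$ of BOR. They set $\Gb_n(Y_{(n)})=0$, so their last weight needs a convention, and \eqref{weights} takes the usual left limit. Dropping the last term instead increases $D_n$ by at most a constant, so both theorems hold for that convention too.

\section{Hypotheses and main results}\label{res}

We keep the standing assumptions of BOR. The variable $C$ is independent of $(X,T)$ and $\Gb$ is continuous. The distribution function $F$ of $T$ has a finite upper endpoint $\tau_F$, with $\Gb(\tau_F)>0$, and $T^{-1}$ is bounded. The pair $(T,X)$ has a density $f_{T,X}$, and $f$ is the marginal density of $X$. Put
\[
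\bar r_\ell(x)=\int t^{-\ell}f_{T,X}(t,x)\,dt,\qquad
\Upsilon_m(x)=\int\frac{t^{-m}}{\Gb(t)}f_{T,X}(t,x)\,dt ,
\]
so that $r=\bar r_1/\bar r_2$. Let $\cC$ be a compact subset of $\{f>0\}$. We use the following hypotheses.

\begin{itemize}
\item[\bf H.] $i)$ $h_n\to0$ and $nh_n/\log n\to\infty$. \quad $ii)$ $nh_n^5\to0$.
\item[\bf K.] $K$ is a Lipschitz density with compact support, and $\int tK(t)\,dt=0$.
\item[\bf D.] $i)$ $\bar r_1$ and $\bar r_2$ are twice continuously differentiable.\\
$ii)$ $\Upsilon_2$, $\Upsilon_3$ and $\Upsilon_4$ are continuous.
\end{itemize}

\subsection{Discussion of the hypotheses}\label{disc}

\begin{enumerate}
\item Each theorem below assumes no more than its counterpart in BOR. Their kernel condition is printed as $\int|t|K(t)\,dt=0$, which no density satisfies. Their proof uses $\int tK(t)\,dt=0$, as we do.

\item We have $f\le\tau_F^2\,\bar r_2$. Hence {\bf D}\,$i)$ implies that $f$ is bounded near $\cC$, that $\inf_{\cC}\bar r_2>0$, and that $r$ is bounded on $\cC$.

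\item Lemma 1 of BOR uses the rate $(\log\log n/n)^{1/2}$ for $\sup_{t<\tau_F}|\Gb_n(t)-\Gb(t)|$. The hypotheses do not give this rate, even for $t<Y_{(n)}$. Take $1-F(t)=(2-t)^3$ on $[1,2]$, $C$ uniform on $[0,3]$, and $X$ normal and independent of both. Then $\Prob(Y>2-s)\sim s^3/3$ as $s\downarrow0$, so $n^{1/3}(Y_{(n)}-Y_{(n-1)})$ converges in law to a positive variable. Between these two order statistics $\Gb_n$ is constant and $\Gb$ has slope $-1/3$. The supremum is thus at least $(Y_{(n)}-Y_{(n-1)})/6$, which is of order $n^{-1/3}$.
\end{enumerate}

\subsection{Results}

\begin{theorem}\label{th1}
Under {\bf H}\,$i)$, {\bf K} and {\bf D}\,$i)$,
\[
\sup_{x\in\cC}|r_n(x)-r(x)|=O_{a.s.}\left\{\max\left(\Big(\frac{\log n}{nh_n}\Big)^{1/2},\,h_n^2\right)\right\}.
\]
\end{theorem}

\begin{remark}
This implies Theorem 1 of BOR, which has $nh_n^2$ in place of $nh_n$. It is the rate that the statements of their lemmas would give. For $X\in\mathbb R^d$, replace $nh_n$ by $nh_n^d$ in \eqref{est}, in {\bf H}\,$i)$ and in the conclusion. The proof is the same, with a net of $O(n^{2d})$ points and a larger constant $A$ in Lemma \ref{kernel}.
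\end{remark}

\begin{theorem}\label{th2}
Under {\bf H}, {\bf K} and {\bf D}, for every $x\in\cC$,
\[
\sqrt{nh_n}\,\big(r_n(x)-r(x)\big)\xrightarrow{\ \mathcal D\ }\mathcal N(0,\sigma^2(x)),
\]
where, with $\kappa=\int K^2(t)\,dt$,
\[
\sigma^2(x)=\kappa\,\frac{\Upsilon_2(x)\bar r_2^2(x)-2\Upsilon_3(x)\bar r_1(x)\bar r_2(x)+\Upsilon_4(x)\bar r_1^2(x)}{\bar r_2^4(x)} .
\]
\end{theorem}

\subsection{Complete data}

Without censoring, $W_i=\Wt_i=1$ and $D_n=0$. Both theorems then hold with $\Gb=1$, and Lemma \ref{kernel} is the only lemma needed.

\section{Auxiliary results and proofs}\label{proofs}

Throughout, $n$ is large, and $c$ denotes constants that depend on neither $n$ nor $x$.

\medskip
\noindent{\it Proof of Theorem \ref{th1}.} Whenever $\bar r_{2,n}>0$,
\[
r_n-r=\frac{(\bar r_{1,n}-\bar r_1)-r\,(\bar r_{2,n}-\bar r_2)}{\bar r_{2,n}} .
\]
Since $r$ and $1/\bar r_2$ are bounded on $\cC$, it suffices to prove the stated rate for $\sup_\cC|\bar r_{\ell,n}-\bar r_\ell|$, $\ell=1,2$. By \eqref{ipw}, {\bf K} and Taylor's formula, uniformly on $\cC$,
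\begin{equation}\label{bias}
\E\tilde r_{\ell,n}(x)=\int K(u)\,\bar r_\ell(x-hu)\,du=\bar r_\ell(x)+O(h^2).
\end{equation}
As $T^{-1}$ is bounded, it follows that
\begin{equation}\label{dec}
|\bar r_{\ell,n}(x)-\bar r_\ell(x)|\le|\tilde r_{\ell,n}(x)-\E\tilde r_{\ell,n}(x)|+\frac{c\,D_n(x)}{nh}+ch^2 .
\end{equation}
Lemma \ref{kernel} bounds the first term on the right, and Lemma \ref{sum} the second.

\begin{lem}\label{kernel}
Assume {\bf H}\,$i)$, {\bf K} and {\bf D}\,$i)$. If the pairs $(X_i,Z_i)$ are i.i.d.\ and $Z_1$ is bounded, then
\[
\sup_{x\in\cC}\Big|\sum_{i=1}^n\big(Z_iK_i(x)-\E[Z_iK_i(x)]\big)\Big|=O_{a.s.}\big(\sqrt{nh\log n}\big).
\]
In particular, $\sup_{x\in\cC}\sum_iK_i(x)=O_{a.s.}(nh)$.
\end{lem}

\begin{proof}
By Bernstein's inequality, a sum of independent centred variables, bounded by $B$ and of total variance at most $v$, exceeds $t$ in absolute value with probability at most $2\exp\{-t^2/(2v+2Bt/3)\}$. Here $B=c$ and $v=cnh$, because $f$ is bounded near $\cC$. Take $t=A\sqrt{nh\log n}$, which is $o(nh)$. For a large constant $A$, the probability is at most $2n^{-4}$ at each $x\in\cC$. The Borel--Cantelli lemma gives the bound on an $n^{-2}$-net of $\cC$ with $O(n^2)$ points. Since $K$ is Lipschitz, moving $x$ by at most $n^{-2}$ changes the sum by at most $c/(nh)$. For the last assertion, take $Z_i=1$ and use $\E K_i(x)\le ch$.
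\end{proof}

Let $\Lambda=-\log\Gb$, so that $\Lambda(\tau_F)<\infty$. With $Y_{(0)}=-\infty$ and $\Lambda(-\infty)=0$, put
\[
b_j=\Lambda(Y_{(j)})-\Lambda(Y_{(j-1)}).
\]
Let $\cF_j$ be generated by all the pairs $(X_i,T_i)$, $i\le n$, and by the values and labels of $Y_{(1)},\dots,Y_{(j)}$. The variables $a_j$ and $b_j$ are bounded and $\cF_j$-measurable.

\begin{lem}\label{identity}
For every real $p$ and $1\le j\le n$,
\[
\E\big[e^{pb_j}(1-pa_j)\mid\cF_{j-1}\big]=1 .
\]
\end{lem}

\begin{proof}
The $\Lambda(C_i)$ are independent standard exponential variables, independent of $\cF_0$. Condition on $\cF_{j-1}$. There remain $k_j$ individuals, and the only constraint on their censoring times is that each exceeds $Y_{(j-1)}$. Let $C^*$ and $T^*$ be the smallest censoring time and the smallest response among them. By lack of memory, $\xi=k_j\{\Lambda(C^*)-\Lambda(Y_{(j-1)})\}$ is standard exponential, while $z=k_j\{\Lambda(T^*)-\Lambda(Y_{(j-1)})\}$ is a fixed number in $[0,\infty)$. Almost surely $k_jb_j=\xi\wedge z$ and $k_ja_j=\mathbf 1_{\{\xi<z\}}$. With $q=p/k_j$, the conditional expectation is therefore
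\[
(1-q)\int_0^ze^{(q-1)s}\,ds+e^{(q-1)z}=1 .\qedhere
\]
\end{proof}

To pass from this identity to the weights, put
\[
S_j=\sum_{m\le j}(b_m-a_m),\qquad V_j=\sum_{m\le j}a_m^2\le\frac2{k_j},\qquad \eta_j=|S_j|+V_j ,
\]
and recall that
\begin{equation}\label{log}
-u-u^2\le\log(1-u)\le-u\qquad\text{for }|u|\le1/2 .
\end{equation}
If $j<n$ or $\delta_{(j)}=1$, then $a_1,\dots,a_j\le1/2$, and \eqref{log} gives $|\log(\pi_j/\Gb(Y_{(j)}))|\le\eta_j$. Moreover $W_{(j)}=1/\pi_j$ if $\delta_{(j)}=1$, and both weights vanish otherwise. Since $\Gb(Y_{(j)})\ge\Gb(\tau_F)$, we obtain
\begin{equation}\label{transfer}
|W_{(j)}-\Wt_{(j)}|\le c\,(e^{\eta_j}-1)\quad(j\le n),\qquad 1/\pi_j\le c\,e^{\eta_j}\quad(j<n).
\end{equation}

\begin{lem}\label{sum}
Under {\bf H}\,$i)$, {\bf K} and {\bf D}\,$i)$, $\ \sup_{x\in\cC}D_n(x)=O_{a.s.}\big(\sqrt{nh\log n}\big)$.
\end{lem}

\begin{proof}
For $|p|\le k_j/2$, Lemma \ref{identity} and \eqref{log} give
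\[
1=\E\prod_{m\le j}e^{pb_m}(1-pa_m)\ge\E\,e^{pS_j-p^2V_j}\ge e^{-2p^2/k_j}\,\E\,e^{pS_j}.
\]
Let $J$ be the largest index with $k_J\ge4\log n$. For $j\le J$ we may take $p=\pm\sqrt{k_j\log n}$, and Markov's inequality yields
\[
\Prob\big(|S_j|>5\sqrt{\log n/k_j}\,\big)\le2n^{-3}.
\]
By the Borel--Cantelli lemma, almost surely for large $n$, we have $\eta_j\le6\sqrt{\log n/k_j}\le3$ for all $j\le J$. Then \eqref{transfer} gives
\[
|W_{(j)}-\Wt_{(j)}|\le c\sqrt{\log n/k_j}\quad(j\le J),\qquad 1/\pi_J\le c .
\]

The remaining weights telescope. Checking the two values of $\delta_{(j)}$ shows that $W_{(j)}=k_j/\pi_{j-1}-k_{j+1}/\pi_j$ for $j<n$, and that $W_{(n)}\le k_n/\pi_{n-1}$. Hence
\begin{equation}\label{tele}
\sum_{j>J}W_{(j)}\le\frac{k_{J+1}}{\pi_J}\le c\log n .
\end{equation}
Also $\sum_{j>J}\Wt_{(j)}\le c\log n$, since the true weights are bounded. Splitting the indices $j\le J$ according to whether $k_j\le nh$ or not, we get for every $x$
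\[
D_n(x)\le c\log n+c\sqrt{\log n}\,\Big(\sum_{1\le k\le nh}\frac{\|K\|_\infty}{\sqrt k}+\frac1{\sqrt{nh}}\sum_{i=1}^nK_i(x)\Big).
\]
By Lemma \ref{kernel} the bracket is $O_{a.s.}(\sqrt{nh})$ uniformly on $\cC$, and $\log n=o(nh)$.
\end{proof}

Inserting Lemma \ref{kernel}, with $Z_i=\Wt_iT_i^{-\ell}$, and Lemma \ref{sum} in \eqref{dec} proves Theorem \ref{th1}. \hfill$\square$

\bigskip
\noindent{\it Proof of Theorem \ref{th2}.} Fix $x\in\cC$ and put $U_i=\Wt_i\big(T_i^{-1}-r(x)T_i^{-2}\big)K_i(x)$. By \eqref{est},
\begin{equation}\label{dec2}
\Big|\sqrt{nh}\;\bar r_{2,n}(x)\big(r_n(x)-r(x)\big)-\frac1{\sqrt{nh}}\sum_{i=1}^nU_i\Big|\le\frac{c\,D_n(x)}{\sqrt{nh}} .
\end{equation}
We first show that the right side is negligible.

\begin{lem}\label{square}
Under {\bf H}\,$i)$, {\bf K} and {\bf D}\,$i)$, $\ D_n(x)=o_{\Prob}(\sqrt{nh})$.
\end{lem}

\begin{proof}
Differentiate the identity of Lemma \ref{identity} once and twice at $p=0$, and use $a_j^2=a_j/k_j$. This gives
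\[
\E[b_j-a_j\mid\cF_{j-1}]=0,\qquad
\E[(b_j-a_j)^2\mid\cF_{j-1}]=\E[a_j^2\mid\cF_{j-1}]=\frac{\E[b_j\mid\cF_{j-1}]}{k_j}.
\]
Let $I=\{i\le n:K_i(x)\ne0\}$, so that $\E|I|\le cnh$, and let $\rho_i$ be the rank of $Y_i$. The event $\{i\in I,\ \rho_i\ge j\}$ belongs to $\cF_{j-1}$. The cross terms therefore vanish when we expand $\E[\mathbf 1_{\{i\in I\}}S_{\rho_i}^2]$, and
\begin{align*}
\E\sum_{i\in I}S_{\rho_i}^2=\E\sum_{i\in I}V_{\rho_i}
&=\E\sum_{j=1}^n\frac{\#\{i\in I:\rho_i\ge j\}}{k_j}\,b_j\\
&=\int_{-\infty}^{\tau_F}\E\Big[\frac{\#\{i\in I:Y_i\ge s\}}{\#\{i\le n:Y_i\ge s\}}\Big]\,d\Lambda(s).
\end{align*}
The last ratio is at most $1$. For each $s<\tau_F$ it tends to $0$ in probability, because $|I|=o_{\Prob}(n)$ and $\Prob(Y\ge s)>0$. Since $\Lambda(\tau_F)<\infty$, the integral tends to $0$ by dominated convergence. Thus
\[
\sum_{i\in I}\eta_{\rho_i}^2\le2\sum_{i\in I}S_{\rho_i}^2+2\Big(\sum_{i\in I}V_{\rho_i}\Big)^2=o_{\Prob}(1),
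\]
and \eqref{transfer} gives $\sum_{i\in I}(W_i-\Wt_i)^2=o_{\Prob}(1)$. By the Cauchy--Schwarz inequality,
\[
D_n(x)^2\le\|K\|_\infty^2\,|I|\sum_{i\in I}(W_i-\Wt_i)^2=o_{\Prob}(nh).\qedhere
\]
\end{proof}

For each $n$ the $U_i$ are i.i.d., and $|U_i|\le c$. Since $\bar r_1(x)=r(x)\bar r_2(x)$, \eqref{bias} gives $\E U_1=O(h^3)$. The mean of $(nh)^{-1/2}\sum_iU_i$ is then $O(\sqrt{nh^5})$, which tends to $0$ by {\bf H}\,$ii)$. By \eqref{ipw} and {\bf D}\,$ii)$, its variance is
\[
\int K^2(u)\,\big(\Upsilon_2-2r(x)\Upsilon_3+r^2(x)\Upsilon_4\big)(x-hu)\,du+O(h^5)\longrightarrow\bar r_2^2(x)\,\sigma^2(x).
\]
Its centred summands are bounded by $c/\sqrt{nh}\to0$, so Lindeberg's theorem gives
\[
\frac1{\sqrt{nh}}\sum_{i=1}^nU_i\xrightarrow{\ \mathcal D\ }\mathcal N\big(0,\bar r_2^2(x)\sigma^2(x)\big).
\]
The proof of Theorem \ref{th1} showed that $\bar r_{2,n}(x)\to\bar r_2(x)>0$ almost surely. Theorem \ref{th2} now follows from \eqref{dec2}, Lemma \ref{square} and Slutsky's lemma. \hfill$\square$

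\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Aalen, O. (1978). Nonparametric inference for a family of counting processes. {\it Ann. Statist.} {\bf 6}, 701--726.
\item Akritas, M. G. (2000). The central limit theorem under censoring. {\it Bernoulli} {\bf 6}, 1109--1120.
\item Bouhadjera, F. and Ould Sa\"\i d, E. (2019). On the strong uniform consistency for relative error of the regression function estimator for censoring times series model. arXiv:1910.01964.
\item Bouhadjera, F. and Ould Sa\"\i d, E. (2020). Nonparametric local linear estimation of the relative error regression function for censorship model. arXiv:2004.02466.
\item Bouhadjera, F., Ould Sa\"\i d, E. and Remita, M. R. (2019). Nonparametric relative error estimation of the regression function for censored data. arXiv:1901.09555.
\item Chen, K. and Lo, S.-H. (1997). On the rate of uniform convergence of the product-limit estimator: strong and weak laws. {\it Ann. Statist.} {\bf 25}, 1050--1087.
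\item Cs\"org\H o, S. (1996). Universal Gaussian approximations under random censorship. {\it Ann. Statist.} {\bf 24}, 2744--2778.
\item Efron, B. (1967). The two sample problem with censored data. {\it Proc. Fifth Berkeley Symp. Math. Statist. Probab.} {\bf 4}, 831--853.
\item F\"oldes, A. and Rejt\H o, L. (1981). A LIL type result for the product limit estimator. {\it Z. Wahrsch. Verw. Gebiete} {\bf 56}, 75--86.
\item Gill, R. D. (1980). {\it Censoring and Stochastic Integrals}. Mathematical Centre Tracts 124, Amsterdam.
\item Gin\'e, E. and Guillou, A. (1999). Laws of the iterated logarithm for censored data. {\it Ann. Probab.} {\bf 27}, 2042--2067.
\item Guessoum, Z. and Ould Sa\"\i d, E. (2008). On nonparametric estimation of the regression function under random censorship model. {\it Statist. Decisions} {\bf 26}, 159--177.
\item Kaplan, E. L. and Meier, P. (1958). Nonparametric estimation from incomplete observations. {\it J. Amer. Statist. Assoc.} {\bf 53}, 457--481.
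\item Lopez, O. and Patilea, V. (2009). Nonparametric lack-of-fit tests for parametric mean-regression models with censored data. {\it J. Multivariate Anal.} {\bf 100}, 210--230.
\item Maillot, B. and Viallon, V. (2007). Uniform limit laws of the logarithm for nonparametric estimators of the regression function in presence of censored data. arXiv:0709.2050.
\item Park, H. and Stefanski, L. A. (1998). Relative-error prediction. {\it Statist. Probab. Lett.} {\bf 40}, 227--236.
\item R\'enyi, A. (1953). On the theory of order statistics. {\it Acta Math. Acad. Sci. Hungar.} {\bf 4}, 191--231.
\end{list}}

\end{document}
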